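# Can Finite Totally Ordered Probability Algebras Be Classified By A Single Count?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang, Beddoes and Poole showed that a finite totally ordered probability algebra satisfying Aleliunas's axioms is determined by its idempotent elements, and they gave a formula for its product. This note gives a short, self-contained proof of existence, uniqueness and the formula. Uniqueness rests on one observation: a monotone list of $t+1$ entries with exactly $t$ values is determined by those values and by which of them is repeated. No induction on the size of the algebra is needed, and the algebra is not first decomposed into blocks. The number of algebras and their solution tables follow directly.

## 1 Introduction

A reasoner who uses finitely many grades of belief needs a rule for multiplying them. Xiang, Beddoes and Poole [Xiang 89] determined which rules are allowed by the probabilistic logic of [Aleliunas 88] when the grades are totally ordered. Their Theorem 1 says that the idempotent grades fix the whole product table. Their proof treats algebras with three idempotents by induction on size, using two associativity identities and an argument by contradiction. It then assembles the general table with the help of lemmas stated without proof.

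The same structure is known under other names. It belongs to the theory of naturally totally ordered commutative semigroups [Clifford 54], and it is the Mayor–Torrens description of divisible t-norms on finite chains [Mayor 93, Mayor 05]. It also follows from the decomposition of BL-chains [Aglianò 03], simplified in [Busaniche 04], together with the classification of finite Wajsberg chains. A decomposition for a wider class of finite chains is proved in [Castiglioni 18].

The idea closest to the present proof is to generate an interval by the powers of the element just below its top. This idea is classical and appears, for example, in [Jipsen 06]. I use it here, along with Clifford's ordinal sum construction for existence. The simplification is that the row of this generator is found *first*, by counting its entries. That row gives the extent of the interval, the products inside it, and its products with all smaller elements.

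Section 2 contains the proof, which depends on none of these results. Section 3 compares it with the earlier routes.

## 2 Finite totally ordered probability algebras

### 2.1 The axioms

Let $P=\{e_1,\ldots,e_n\}$, where $n\ge 3$ and $1=e_1>e_2>\cdots>e_n=0$. A product $*:P\times P\to P$ and an inverse $i[\cdot]:P\to P$ make $P$ a *legal FTOPA* (finite totally ordered probability algebra) if the following hold.

**A1** The product is commutative and associative, with identity $e_1$.

**A2** If $p\le q$, then $r*p\le r*q$ for every $r$.

**A3** The multiples of each $q$ are exactly the elements $p\le q$.

**A4** If $p*q=0$, then $p=0$ or $q=0$.

**A5** The inverse is strictly decreasing, and $i[i[p]]=p$ for every $p$.

These are the ten defining conditions of [Xiang 89, Proposition 1], regrouped. A1 collects conditions 2, 3 and 8; A2 is 1; A3 collects 4 and 6; A4 is 5; and A5 collects 9 and 10. Condition 7 is built into the notation.

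An element $p$ is *idempotent* if $p*p=p$. The *row* of $p$ is the list $p*e_1,\ldots,p*e_n$. Given A1, axioms A2 and A3 together say:

> The row of $e_j$ runs in order through exactly the values $e_j,e_{j+1},\ldots,e_n$, possibly with repetitions.

### 2.2 Structure of the product

**Lemma 1** *In a legal FTOPA, let $e_u$ be idempotent, with $u<n$, and put $a=e_{u+1}$. There is an index $v$, with $u<v\le n$, such that*

$$
a*e_k=\begin{cases} e_{k+1} & \text{if } u\le k<v,\\ e_k & \text{if } v\le k\le n.\end{cases}\tag{a}
$$

Proof:

By A3, $a=r*e_u$ for some $r$, so $a*e_u=a$. Thus the row of $a$ is still at its first value in column $u$. The $n-u+1$ entries $a*e_u,\ldots,a*e_n$ therefore run in order through the $n-u$ values $e_{u+1},\ldots,e_n$. Exactly one value $e_v$ occurs twice, so these entries are

$$e_{u+1},\ \ldots,\ e_v,\ e_v,\ \ldots,\ e_n .$$

This is (a). □

Iterating (a) gives the classification.

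**Theorem 1** *Let $n\ge3$ and $I\subseteq\{1,\ldots,n\}$. There is a legal FTOPA on $P$ whose idempotents have exactly the indexes in $I$ if and only if $1,n-1,n\in I$. This algebra is unique. Its inverse is $i[e_k]=e_{n+1-k}$. Its product is given by $e_1*e_k=e_k$ and, for consecutive members $u<v$ of $I$ and $u<j\le v$, by*

$$
e_j*e_k=\begin{cases} e_j & \text{if } k\le u,\\ e_{\min(j+k-u,\;v)} & \text{if } u<k\le v,\\ e_k & \text{if } k>v.\end{cases}\tag{b}
$$

Proof:

(1) *Necessity and uniqueness.* In a legal FTOPA, take any idempotent $e_u$ with $u<n$, and take $a$ and $v$ from Lemma 1. Let $u<j\le v$.

By (a), $e_j=a^{j-u}$, so multiplying by $e_j$ means applying (a) $j-u$ times. This gives the last two lines of (b), and also $e_j*e_u=e_j$. Since $e_j*e_1=e_j$ as well, A2 gives the first line.

In particular $e_j*e_j=e_{\min(2j-u,\,v)}$, which equals $e_j$ exactly when $j=v$. So $v$ is the next idempotent index after $u$. As $e_1$ is idempotent, every row $j>1$ has now been determined, and $n\in I$.

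The square of $e_{n-1}$ is at most $e_{n-1}$ by A3 and is nonzero by A4, so $n-1\in I$. Finally, a strictly decreasing map from a finite chain to itself is a bijection, and hence is the reversal.

(2) *Existence.* Suppose $1,n-1,n\in I$, and define the operations by the stated formulas. Divide $P$ into *blocks*: $\{e_1\}$, and $\{e_{u+1},\ldots,e_v\}$ for each pair of consecutive members $u<v$ of $I$. The product then obeys two rules:

- For factors in different blocks, it is the smaller factor.
- Within $\{e_{u+1},\ldots,e_v\}$, it adds the offsets $j-u$ and $k-u$, capping the sum at $v-u$.

So the product is commutative, has identity $e_1$, and always lies in the block of the smaller factor.

For associativity, take three factors, not all $e_1$, and consider the block of the smallest. Under either bracketing, the factors outside this block drop out, and the offsets of the others are added and capped. This proves A1.

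By (b), the row of $e_j$, for $j>1$, stays at $e_j$ through column $u$. It then descends by single steps to $e_v$, stays there through column $v$, and ends with $e_{v+1},\ldots,e_n$. The row of $e_1$ is $e_1,\ldots,e_n$. This proves A2 and A3.

A4 holds because $\{e_n\}$ is a block, and A5 is clear. The formula for $e_j*e_j$ in step (1) shows that the idempotent indexes are exactly those in $I$. □

This is Theorem 1 of [Xiang 89], with $u=i_l$ and $v=i_{l+1}$, and with the necessary condition on $I$ made explicit. Their separate clause that $e_j*e_k=\min(e_j,e_k)$ for idempotent $e_j$ is the case $j=1$ or $j=v$.

**Corollary 1** *For $n\ge3$ there are exactly $2^{n-3}$ legal FTOPAs on $P$.*

Proof:

Each of the indexes $2,\ldots,n-2$ may be put in $I$ or left out. □

Axiom A4 served only to put $n-1$ in $I$, and A5 does not involve the product. Omitting them, the same proof classifies the products satisfying A1–A3 by the sets $I$ containing $1$ and $n$. This is the Mayor–Torrens theorem.

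### 2.3 Solutions and ranges

For $k\ge j$, let $e_k/e_j$ be the set of $r$ with $e_j*r=e_k$. Write $[p,q]$ for $\{r:p\le r\le q\}$, and identify a one-element set with its element. The following table is stated without proof, in a different arrangement, as Corollary 2 of [Xiang 89].

**Corollary 2** *In a legal FTOPA, $e_k/e_1=e_k$. If $u<v$ are consecutive idempotent indexes and $u<j\le v$, then*

$$
e_k/e_j=\begin{cases}
[e_u,e_1] & \text{if } j=k<v,\\
e_{k-j+u} & \text{if } j<k<v,\\
[e_v,e_{u+v-j}] & \text{if } j<k=v,\\
[e_v,e_1] & \text{if } j=k=v,\\
e_k & \text{if } k>v.
\end{cases}
$$

Proof:

Read from (b) the columns in which the row of $e_j$ has the value $e_k$. □

## 3 Comparison with earlier proofs

The proof in [Xiang 89] and the t-norm and BL-chain routes have two stages: one splits the chain into pieces, and the other identifies the product on a piece. The most economical argument of this kind that I know uses powers of a generator. It establishes three facts separately.

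1. Every idempotent multiplies as the minimum. Hence intervals between consecutive idempotents are closed, and products across intervals are minima.
2. In such an interval, the powers of the element just below the top skip no element.
3. These powers keep decreasing until they reach the bottom of the interval.

Here the count in Lemma 1 replaces all three arguments. The only preparation is the equation $a*e_u=a$, a one-line instance of the first fact. The saving comes from defining $v$ as the index of the repeated value. There is then nothing to prove about where the powers stop, or about how $a$ acts beyond that point, since both are displayed in (a). That $e_v$ is the next idempotent is read afterwards from the finished formula.

The proof also uses no residuation, Wajsberg hoops, filters or quotients. It does depend on finiteness, so it does not replace the results of [Clifford 54, Aglianò 03, Busaniche 04] for infinite chains.

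My account of the methods in [Clifford 54, Mayor 93, Mayor 05, Jipsen 06] is from memory and has not been rechecked against the originals. I know of no earlier proof organized around this count, although so elementary an observation may have been made before.

## 4 An example

Take $n=8$ and $I=\{1,4,7,8\}$, one of the algebras tabulated in [Xiang 89, Appendix B]. Lemma 1 concerns the following three lists.

| $u$ | $a$ | Indexes of $a*e_u,\ldots,a*e_8$ | $v$ |
|---|---|---|---|
| 1 | $e_2$ | 2, 3, **4, 4**, 5, 6, 7, 8 | 4 |
| 4 | $e_5$ | 5, 6, **7, 7**, 8 | 7 |
| 7 | $e_8$ | **8, 8** | 8 |

In each list the repetition marks the next idempotent. The remaining rows, apart from that of $e_1$, come from $e_3=e_2^2$, $e_4=e_2^3$, $e_6=e_5^2$ and $e_7=e_5^3$.

## 5 Conclusion

In a legal FTOPA, the row just below a nonzero idempotent has exactly one repetition from that idempotent's column onward. Iterating these rows gives the whole product table. Together with a direct check of the axioms, this proves the classification of Xiang, Beddoes and Poole in full.
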